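\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Instance-Dependent Bound for\\ Offline Policy Evaluation with Adaptively Collected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data for offline reinforcement learning often come from a logger that reacts to what it has already seen. Madhow, Qiao, Yin and Wang showed that, in tabular MDPs, the plug-in (TMIS) estimate of a policy's value still obeys a variance-dependent error bound on such data. We prove their theorem from first principles in about a page, using one scalar inequality and one pass through the Bellman equation. The proof needs no reduction to i.i.d.\ samples, no vector concentration and no preliminary convergence rate. It also gives a stronger statement, which holds without an exploration assumption. A few further lines recover their uniform bound and save a factor of the horizon in the lower-order term.
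\end{abstract}

\section{Introduction}

Offline Policy Evaluation (OPE) is the task of estimating the value $v^\pi$ of a target policy from trajectories that have already been logged. In Adaptive OPE (AOPE), each logging policy may be chosen in the light of the earlier trajectories. The visit counts $n_{h,s,a}$ are then correlated with the observed transitions, and the estimation errors at different time steps are correlated with one another.

The main theorem of \citet[Theorem 3.3]{madhow} says that the plug-in estimator $\hat v^\pi$ tolerates this dependence. Consider an MDP with $S$ states and horizon $H$, and suppose that $n$ logged trajectories are likely to visit every $(h,s,a)$ at least $n\bar d_m$ times. Then, for a fixed $\pi$ and with high probability,
\begin{equation}\label{eq:target}
|\hat v^\pi-v^\pi|\le\widetilde O\left(\sum_{h=1}^H\sum_{s,a}d^\pi_h(s,a)\sqrt{\frac{\Var[V^\pi_{h+1}(s_{h+1})\mid s_h=s,a_h=a]}{n_{h,s,a}}}+\frac{H^3S}{n\bar d_m}\right),
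\end{equation}
where $d^\pi_h$ is the occupancy measure of $\pi$ and $\widetilde O$ hides constants and logarithms.

The purpose of this paper is to prove \eqref{eq:target} more simply. Section \ref{sec:prelim} fixes the setting and Section \ref{sec:results} states the results. The complete proof of \eqref{eq:target} is in Appendices \ref{app:conc} and \ref{app:main}, and it relies on no cited result.

\subsection{Related Work}

The only earlier proof of \eqref{eq:target} that we know is the original one. It represents the data by i.i.d.\ ``tapes'', one for each $(h,s,a)$, and takes a union bound over how much of each tape has been read. The simulation lemma then splits the error into terms $(\hat P-P)V$ and $(\hat P-P)(\hat V-V)$. Bernstein's inequality handles the former. The latter are bounded by a product of two rates: one for $\|\hat P-P\|_1$, from an $S$-dimensional concentration inequality, and one for $\|\hat V-V\|_\infty$, from a second use of the simulation lemma together with the exploration assumption.

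The ideas we use instead come from online learning. \citet{azar} concentrate against the true value function and let the error grow by a factor $1+1/H$ per step. They obtain this factor by applying Bernstein's inequality to each transition probability and treating likely and unlikely successors separately; see \citet{ajks} for a textbook version. \citet{qiao} obtain $1/H$-multiplicative accuracy by passing to an absorbing MDP. The closest precedent for our recursion is in \citet[Lemma 1]{menard}, who, following \citet{kaufmann}, bound the plug-in error on adaptive data starting from the same one-step decomposition. Their argument uses Kullback--Leibler confidence sets. Their bound is uniform over policies and rewards and has $S$ in its leading term, so it does not give \eqref{eq:target}.

Our Lemma \ref{lem:conc} is a form of the exponential supermartingale bound of \citet{freedman}, in the style of \citet[Theorem 1]{beygelzimer}. The refinement in Appendix \ref{app:more} pays for variances with a telescoping sum of squares, a device that appears in regret analyses such as that of \citet{zhang}.

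\subsection{Novel Contributions}

The tools above are standard. Our contribution is to show that the single inequality
\[
(\hat P-P)g\le Pg^2+\frac{\text{logarithmic factor}}{\text{visit count}},
\]
applied to multiples of $S+1$ fixed functions at each $(h,s,a)$, is all that \eqref{eq:target} requires. This removes three parts of the original proof.
\begin{enumerate}
\item \emph{The tape model.} The inequality is proved on the adaptive data itself, by Markov's inequality.
\item \emph{The two imported concentration inequalities.} One choice of $g$ gives the variance term. Another gives the factor $1+1/H$ directly, without the entrywise Bernstein bounds and case distinction of \citet{azar}. No norm of $\hat P-P$ is estimated.
\item \emph{The second pass through the MDP.} The only a priori bound we need on $\hat V-V$ is the trivial one, $2H$.
\end{enumerate}
Since the second pass was what required a lower bound on all the counts, the exploration assumption disappears with it. The price is a larger numerical constant in the leading term.

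\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and MDP basics}

We consider an MDP with finite state and action spaces $\cS,\cA$ of sizes $S,A$, horizon $H$ and initial distribution $d_1$. We call $x=(h,s,a)\in[H]\times\cS\times\cA$ a \emph{cell}. Each cell has a reward $r(x)\in[-1,1]$ and a next-state distribution $P_x$. By convention, the last state $s_{H+1}$ is some fixed element of $\cS$. For $g:\cS\to\R$, we write $P_xg=\sum_{s'}P_x(s')g(s')$ and $P_xg^2=P_x(g^2)$. The indicator function of the state $s'$ is $\one_{s'}$.

The value functions of a policy $\pi=\{\pi_h(a\mid s)\}$ are given by $V^\pi_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
Q^\pi(x)=r(x)+P_xV^\pi_{h+1},\qquad V^\pi_h(s)=\sum_a\pi_h(a\mid s)\,Q^\pi(h,s,a),\qquad v^\pi=\sum_sd_1(s)V^\pi_1(s).
\end{equation}
Let $d^\pi_h(s)$ be the probability that $s_h=s$ under $\pi$, and put
\[
d^\pi(x)=d^\pi_h(s,a)=d^\pi_h(s)\pi_h(a\mid s),\qquad \sigma_x^2=\Var_{s'\sim P_x}[V^\pi_{h+1}(s')].
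\]
Note that $\sum_xd^\pi(x)=H$.

\subsection{Problem Setup}

\begin{definition}[AOPE dataset]
An AOPE dataset consists of $n$ trajectories $\tau_i=(s^i_h,a^i_h,r^i_h)_{h\in[H]}$, generated in order. Trajectory $\tau_i$ is obtained by running a policy $\mu^i$ that may depend on $\tau_1,\dots,\tau_{i-1}$.
\end{definition}

In particular, conditionally on all the data up to and including $(s^i_h,a^i_h)$, the state $s^i_{h+1}$ has distribution $P_{(h,s^i_h,a^i_h)}$. Let $n_x$ be the number of trajectories that visit $x$, and let $N_x=\max\{n_x,1\}$. The next assumption is needed only to put our bound in the form \eqref{eq:target}.

\begin{assumption}[Exploration]\label{ass:explore}
For some $\bar d_m>0$, with probability at least $1-\delta/2$, every cell with $d^\pi(x)>0$ has $n_x\ge n\bar d_m$.
\end{assumption}

\subsection{The estimator}

At a visited cell, $\hat P_x$ is the empirical distribution of the $n_x$ observed next states, and $\hat r(x)=r(x)$ is the observed reward. At an unvisited cell, both are zero. Define $\hat Q^\pi,\hat V^\pi,\hat v^\pi$ by \eqref{eq:bellman} with $(\hat P,\hat r)$ in place of $(P,r)$. This is the Tabular Marginalized Importance Sampling (TMIS) estimator \citep{yin}, computed backward in time. Each $\hat P_x$ has mass at most one, so $Q^\pi,V^\pi,\hat Q^\pi,\hat V^\pi$ all take values in $[-H,H]$.

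As in the proofs of \citet{madhow}, we take $d_1$ to be known. Appendix \ref{app:initial} covers an estimated $d_1$. In that case the sum in \eqref{eq:target} must include the draw of the initial state as a step $h=0$, and we show that the bound is false without it.

\section{Theoretical Results}\label{sec:results}

\subsection*{The Instance-Dependent Bound}

Throughout, $\delta\in(0,1)$ and $L=\log(30nHS^2A/\delta)$.

\begin{theorem}[Pointwise bound without an exploration assumption]\label{thm:main}
Fix a policy $\pi$ and compute $\hat v^\pi$ from an AOPE dataset. With probability at least $1-\delta$,
\[
|\hat v^\pi-v^\pi|\le\sum_xd^\pi(x)\left(6\sigma_x\sqrt{\frac{L}{N_x}}+\frac{11H^2SL}{N_x}\right).
\]
\end{theorem}

Both terms are weighted by $d^\pi$, so a poorly explored cell matters only to the extent that $\pi$ visits it. Under the exploration assumption we obtain Theorem 3.3 and Corollary 3.4 of \citet{madhow}.

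\begin{corollary}[The bound \eqref{eq:target} and its worst case]\label{cor:main}
Suppose also that Assumption \ref{ass:explore} holds, and let $L'=L+\log2$. With probability at least $1-\delta$,
\[
|\hat v^\pi-v^\pi|\le6\sum_{x:\,d^\pi(x)>0}d^\pi(x)\sqrt{\frac{\sigma_x^2L'}{n_x}}+\frac{11H^3SL'}{n\bar d_m}\le6\sqrt{\frac{H^3L'}{n\bar d_m}}+\frac{11H^3SL'}{n\bar d_m}.
\]
\end{corollary}

\subsection*{Two Further Bounds}

The next two results are not needed for \eqref{eq:target}. They hold on the same event as Theorem \ref{thm:main}. The first improves $H^3S$ to $H^2S$ in \eqref{eq:target}, and the second recovers Theorem 3.1 of \citet{madhow}.

\begin{theorem}[Smaller lower-order term]\label{thm:sharp}
Theorem \ref{thm:main} remains true with $24HSL/N_x$ in place of $11H^2SL/N_x$.
\end{theorem}

\begin{theorem}[Uniform bound]\label{thm:uniform}
For an AOPE dataset, with probability at least $1-\delta$, all policies $\pi$ simultaneously satisfy
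\[
|\hat v^\pi-v^\pi|\le2H\sum_xd^\pi(x)\sqrt{\frac{SL}{N_x}}.
\]
\end{theorem}

\subsection{Proof sketch}

At a visited cell, the two Bellman equations give $\hat Q-Q=(\hat P-P)V+\hat P(\hat V-V)$. The first term involves a fixed function and contributes $\sigma\sqrt{L/N}$. The second involves a function that depends on the data in a complicated way. However, $|\hat V-V|$ is nonnegative, so an entrywise \emph{upper} bound on $\hat P$ controls that term whatever the dependence may be. Lemma \ref{lem:conc} supplies the bound $\hat P\le(1+1/H)P+HL/N$. The error therefore propagates under the true dynamics, and grows by a factor of at most $(1+1/H)^H\le e$ along the way. Appendix \ref{app:main} gives the details.

\section{Conclusion and Future Work}

The instance-dependent bound for AOPE follows from two facts about each cell: the empirical kernel nearly preserves the mean of $V^\pi_{h+1}$, and it does not greatly overweight any state. Both are instances of one scalar inequality that holds for any logger. Because we add the errors of different time steps in absolute value, our argument leaves untouched the factor $\sqrt H$ that separates the worst case of \eqref{eq:target} from the non-adaptive minimax rate, a gap pointed out by \citet{madhow}.

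\newpage
\appendix
\section*{Appendix}

\section{The concentration inequality}\label{app:conc}

\begin{lemma}\label{lem:conc}
Fix a cell $x$ and a function $f:\cS\to\R$. With probability at least $1-2ne^{2-L}$, either $n_x=0$ or every scalar multiple $g$ of $f$ with $\|g\|_\infty\le1$ satisfies
\begin{equation}\label{eq:key}
(\hat P_x-P_x)g\le P_xg^2+\frac{L}{n_x}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x=(h,s,a)$, and first fix $g$ with $\|g\|_\infty\le1$. Put
\[
Y(g)=n_x\big[(\hat P_x-P_x)g-P_xg^2\big]=\sum_{i=1}^n\one\{s^i_h=s,\,a^i_h=a\}\big[g(s^i_{h+1})-P_xg-P_xg^2\big].
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $P_xe^g\le\exp(P_xg+P_xg^2)$. So the exponential of the $i$th summand has conditional mean at most $1$ given the data up to $(s^i_h,a^i_h)$, and those data determine the earlier summands. Hence $\E e^{Y(g)}\le1$, and Markov's inequality gives $\Pr[Y(g)>L-2]\le e^{2-L}$.

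The case $f=0$ is trivial, so assume $\|f\|_\infty=1$. Outside an event of probability at most $2ne^{2-L}$, we have $Y(tf)\le L-2$ for all $t\in\{0,\pm\frac1n,\pm\frac2n,\dots,\pm1\}$ (note that $Y(0)=0$). Rounding any $t\in[-1,1]$ toward zero onto this grid does not increase $t^2$, and changes the linear part of $Y(tf)$ by at most $2n_x/n\le2$. Thus $Y(tf)\le L$ for all $t\in[-1,1]$.
\end{proof}

\section{Proof of the Pointwise Bound}\label{app:main}

We drop the superscript $\pi$ and write $\Delta_h=|\hat V_h-V_h|$, so that $0\le\Delta_h\le2H$.

\subsection{Proof of Theorem \ref{thm:main}}

At each cell $x=(h,s,a)$, apply Lemma \ref{lem:conc} to the $S$ indicators $\one_{s'}$ and to $V_{h+1}-P_xV_{h+1}$. The total failure probability is at most $HSA(S+1)\cdot2ne^{2-L}\le(4e^2/30)\delta<\delta$. We work on the event that none of these applications fails, and the rest of the argument is deterministic.

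Let $x$ be visited. Taking $g=\one_{s'}/H$ in \eqref{eq:key} gives
\begin{equation}\label{eq:entry}
\hat P_x(s')\le\Big(1+\frac1H\Big)P_x(s')+\frac{HL}{N_x}.
\end{equation}
Taking $g=\pm(V_{h+1}-P_xV_{h+1})/c$ with $c=2H+\sigma_x\sqrt{N_x/L}$ gives
\begin{equation}\label{eq:value}
|(\hat P_x-P_x)V_{h+1}|\le\frac{\sigma_x^2}{c}+\frac{cL}{N_x}\le2\sigma_x\sqrt{\frac{L}{N_x}}+\frac{2HL}{N_x}.
\end{equation}
Subtracting the two Bellman equations, we have
\begin{equation}\label{eq:split}
|\hat Q(x)-Q(x)|\le|(\hat P_x-P_x)V_{h+1}|+\hat P_x\Delta_{h+1}.
\end{equation}
Insert \eqref{eq:entry} and \eqref{eq:value}, and use $\sum_{s'}\Delta_{h+1}(s')\le2HS$, to get
\begin{equation}\label{eq:step}
|\hat Q(x)-Q(x)|\le b_x+\Big(1+\frac1H\Big)P_x\Delta_{h+1},\qquad b_x:=2\sigma_x\sqrt{\frac{L}{N_x}}+\frac{4H^2SL}{N_x}.
\end{equation}
This also holds at an unvisited cell, where $|\hat Q(x)-Q(x)|\le2H\le b_x$.

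Let $D_h=\sum_sd_h(s)\Delta_h(s)$, and average \eqref{eq:step} with weights $d_h(s,a)$. Since $\sum_{s,a}d_h(s,a)P_{(h,s,a)}(s')=d_{h+1}(s')$,
\[
D_h\le\sum_{s,a}d_h(s,a)\,|\hat Q-Q|(h,s,a)\le\sum_{s,a}d_h(s,a)\,b_{(h,s,a)}+\Big(1+\frac1H\Big)D_{h+1}.
\]
As $D_{H+1}=0$ and $(1+1/H)^H\le e$, we conclude that $|\hat v-v|\le D_1\le e\sum_xd(x)b_x$. Finally, $2e<6$ and $4e<11$. \qed

\subsection{Proof of Corollary \ref{cor:main}}

Apply Theorem \ref{thm:main} with $\delta/2$, intersect with the event of Assumption \ref{ass:explore}, and use $\sum_xd(x)=H$. This proves the first inequality, which is \eqref{eq:target}.

For the second, reveal a trajectory of $\pi$ in the order $s_1,a_1,s_2,\dots$, and consider the Doob martingale of its total reward, which lies in $[-H,H]$. The increment on revealing $s_{h+1}$ is $V_{h+1}(s_{h+1})-P_{(h,s_h,a_h)}V_{h+1}$. Martingale increments are orthogonal, so $\sum_xd(x)\sigma_x^2\le H^2$; this is the usual law of total variance. By Cauchy--Schwarz, $\sum_xd(x)\sigma_x\le H^{3/2}$. \qed

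\section{Proof of the Two Further Bounds}\label{app:more}

We stay on the event of Appendix \ref{app:main}. At a visited cell, apply \eqref{eq:key} to each $g(s')\one_{s'}$ and sum over $s'$. This shows that
\begin{equation}\label{eq:all}
(\hat P_x-P_x)g\le P_xg^2+\frac{SL}{N_x}\qquad\text{for every }g:\cS\to[-1,1].
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}}

Fix $x=(h,s,a)$. Put $u=\Delta_{h+1}/(2H)$ and $w=|\hat Q(x)-Q(x)|/(2H)$, both of which take values in $[0,1]$. If $x$ is visited, then \eqref{eq:split}, \eqref{eq:value} and \eqref{eq:all} with $g=(u-P_xu)/3$ give
\[
w\le P_xu+\tfrac13\Var_{P_x}[u]+\varepsilon_x,\qquad\varepsilon_x:=\frac{\sigma_x}{H}\sqrt{\frac{L}{N_x}}+\frac{4SL}{N_x}.
\]
If $x$ is unvisited, the same inequality holds because $\varepsilon_x\ge1$. The function $\phi(y)=y+y^2$ is increasing, convex and $3$-Lipschitz on $[0,1]$. Therefore
\[
\phi(w)\le\phi(P_xu)+\Var_{P_x}[u]+3\varepsilon_x=P_x[\phi(u)]+3\varepsilon_x.
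\]
Let $\Phi_h=\sum_sd_h(s)\,\phi\big(\Delta_h(s)/(2H)\big)$. Averaging with weights $d_h(s,a)$, and using Jensen's inequality over the action, gives $\Phi_h\le\Phi_{h+1}+3\sum_{s,a}d_h(s,a)\varepsilon_{(h,s,a)}$. Since $\Phi_{H+1}=0$ and $y\le\phi(y)$, we obtain $|\hat v-v|\le2H\Phi_1\le6H\sum_xd(x)\varepsilon_x$, as claimed. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

This is the argument of \citet{madhow}, with \eqref{eq:all} in place of $\ell_1$ concentration. Inequality \eqref{eq:all} does not involve the policy, so let $\pi$ be arbitrary. If $N_x\ge SL$, then $x$ is visited, and the choice $g=\pm\sqrt{SL/N_x}\,\hat V_{h+1}/H$ gives $|(\hat P_x-P_x)\hat V_{h+1}|\le2H\sqrt{SL/N_x}$. Hence
\[
|\hat Q(x)-Q(x)|\le2H\sqrt{SL/N_x}+P_x\Delta_{h+1}.
\]
If $N_x<SL$, this holds because the left side is at most $2H$. Average with weights $d_h(s,a)$ as in Appendix \ref{app:main} and sum over $h$. \qed

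\section{On estimating $d_1$ and $r$}\label{app:initial}

\paragraph{Estimated initial distribution.}
Suppose that $\hat v^\pi$ uses the empirical distribution $\hat d_1$ of the initial states. Following a standard device (see, e.g., \citealp{menard}), prepend a step $h=0$ with a fixed state and action, reward zero and next-state distribution $d_1$. The new cell is visited $n$ times and has empirical kernel $\hat d_1$, and the new MDP has a known initial state. All our results therefore apply with horizon $H+1$. The leading sum in \eqref{eq:target} gains the single term
\[
\sqrt{\Var_{s\sim d_1}[V^\pi_1(s)]/n}.
\]
The lower-order term of \eqref{eq:target}, the worst-case bound and the uniform bound change only by constant factors, because no cell has more than $n$ visits.

The extra term cannot in general be absorbed into the rest of \eqref{eq:target}, contrary to a remark in the appendix of \citet{madhow}. Take $H=A=1$ and two equally likely initial states with rewards $\pm1$. Every $\sigma_x$ is zero, and Assumption \ref{ass:explore} holds with $\bar d_m=1/4$ and $\delta=0.1$ for large $n$. Without the step $h=0$, the bound would be $\widetilde O(1/n)$. But $\hat v^\pi-v^\pi$ is the mean of $n$ independent signs, and its absolute value exceeds $n^{-1/2}$ with limiting probability greater than $0.3$.

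\paragraph{Random rewards.}
In the model of \citet{madhow}, the reward is a function of the cell, so one visit reveals it. Suppose instead that each visit to $x$ draws a pair $(r,s')\in[-1,1]\times\cS$ from a fixed distribution. Lemma \ref{lem:conc} holds for bounded functions of this pair, with the same proof. Using $r+V_{h+1}(s')-Q(x)$ in place of $V_{h+1}-P_xV_{h+1}$ in Appendix \ref{app:main} then proves Theorem \ref{thm:main} with $\sigma_x^2=\Var[r+V_{h+1}(s')]$.

\end{document}
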